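\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{MIXING TIME AND CUTOFF OF MULTIVARIATE HAWKES PROCESSES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multivariate Hawkes process is usually simulated by starting from an empty history and discarding an initial segment. In this paper, we determine how long that segment must be. For every stable linear Hawkes process with square-integrable excitation functions, and every observation window, we give matching upper and lower bounds on the total variation distance to stationarity. The bounds involve only the bias of the mean intensity, and their constants do not depend on the dimension or on the shape of the network. For short-memory excitation, they imply cutoff with a bounded window on arbitrary networks throughout the subcritical regime. On regular networks with exponential excitation, the cutoff occurs at half the coupling time. We also find the exact limit profile when individual interactions are weak, and show that a deterministic correction of the background intensity halves the burn-in once more on these networks.
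\end{abstract}

\section{Introduction}
The multivariate Hawkes process \cite{Hawkes} is a standard model for streams of events that trigger one another. It describes order flows in finance \cite{Bacry}, spike trains in neuroscience \cite{Phi} and cascades on social networks \cite{Rizoiu}, often with a very large number $d$ of directions. The usual way to approximate its steady state is \emph{naive simulation}, which starts from an empty history and runs for a burn-in period.

Perfect sampling algorithms avoid the burn-in. They were developed in \cite{MR05,Chen} for $d=1$ and by Chen and Wang \cite{CW} for general $d$; see also \cite[Section S6]{Cox}. When comparing their algorithm with naive simulation, Chen and Wang point out that theory does not say how long the latter has to run. The standard estimates come from coupling. They bound the number or the extinction time of the events that descend from the omitted past \cite{BM,BNT,MR06,RR}; see \cite{DG} for recent work on cluster durations. If $m$ is the intensity of these missing events, coupling bounds the error on a window $W$ by $\int_W m$. This leaves open whether the missing events can be detected at all.

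We show that the error is governed instead by $(\int_W m^2/\Lambda)^{1/2}$, where $\Lambda$ is the stationary intensity. This quantity can be smaller than the coupling bound by a factor of order $\sqrt d$. Theorem~\ref{thm:main} gives two-sided bounds for every Borel window, so any part of the process may be unobserved, and it makes no tail assumption. Theorem~\ref{thm:cutoff} deduces cutoff: the error falls from almost $1$ to almost $0$ within a bounded time, at an explicit location. Theorem~\ref{thm:profile} gives the exact profile of the fall for networks of large degree or large background intensity. Theorem~\ref{thm:warm} analyzes a start with corrected mean. To our knowledge, these are the first cutoff results for Hawkes processes.

The closest results concern Markovian particle systems. Lubetzky and Sly \cite{LS16,LS17} proved cutoff for the Ising model using an $L^2$ lemma of Miller and Peres \cite{MP}. On general graphs they require a sufficiently high temperature, and they show that a random start is about twice as fast. Salez \cite{Salez} proved a two-sided criterion for exclusion with reservoirs in terms of the $L^2$ norm of one-site biases, which is the model for Theorem~\ref{thm:main}. His proof uses negative dependence, whereas our missing events arrive in positively correlated clumps of unbounded size. Our standard tools are the Mecke and Fock space identities \cite{LP} and the spine decomposition of branching trees \cite{LPP,Geiger}. The new step is to add the branches of a cluster one at a time, \emph{tallest first}. The branches already present then have uniformly bounded influence, however long the ancestral line is.

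Section~\ref{sec:model} fixes the model and the assumptions. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:ex} evaluates them for exponential and power-law excitation.

\section{Model and Assumptions}\label{sec:model}
\subsection{Hawkes Process}
A $d$-variate Hawkes process has conditional intensities
\[
\lambda_j(t)=\mu_j+\sum_{i=1}^d\int_{(-\infty,t)}h_{ij}(t-s)\,N_i(ds),\qquad 1\le j\le d,
\]
with background intensities $\mu_j>0$ and integrable excitation functions $h_{ij}\ge0$. Put $\bar H_{ij}(t)=\int_t^\infty h_{ij}(u)du$ and $\bar h_{ij}=\bar H_{ij}(0)$.

We regard an event as a point of $E=\mathbb R\times\{1,\dots,d\}$, and $dx$ denotes Lebesgue measure times counting measure. Let $E_-$ and $E_+$ consist of the points with time $\le0$ and $>0$. For $x=(s,i)$ and $y=(t,j)$, write $\mu(x)=\mu_i$ and $h(x,y)=h_{ij}(t-s)1_{\{t>s\}}$. For a kernel $0\le k\le h$, define
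\[
H_kf(x)=\int k(x,y)f(y)dy,\qquad (gH_k)(y)=\int g(x)k(x,y)dx,\qquad G_k=\sum_{n\ge0}H_k^n .
\]
We drop the subscript when $k=h$. We use the cluster representation of \cite{HO} in the following form.

\begin{definition}[Cluster representation]
A cluster $C_x$ with kernel $k$ is a random tree rooted at $x$, in which each vertex $z$ independently has children forming a Poisson process of intensity $k(z,\cdot)$. The forest $\eta$ with parameters $(b,k)$ is the Poisson process of trees with intensity measure
\[
\nu(dc)=\int b(x)\,\PP(C_x\in dc)\,dx .
\]
Its vertices have mean intensity $\Lambda_\eta=bG_k$. We write $c(f)$ and $\eta(f)$ for the sums of $f$ over the vertices of a tree $c$ and of the forest.
\end{definition}

The following objects will be used throughout.
\begin{itemize}
\item The height $\hgt(c)$ is the largest generation in $c$, the root being generation $0$. The subtree rooted at a vertex $v$ is $c[v]$.
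\item $\Pi_x$ is the family of subtrees rooted at the children of the root of $C_x$. It is a Poisson process with intensity $\int k(x,y)\PP(C_y\in dc)dy$.
\item Let $v$ have ancestral line $x_0,\dots,x_n=v$. For $j<n$, its \emph{side trees} $\cA_j$ are the subtrees rooted at the children of $x_j$ other than $x_{j+1}$.
\item The union of families of trees is written as a sum, and $\nabla_cF(\omega)=F(\omega+c)-F(\omega)$.
\end{itemize}
We need two identities for a Poisson process $\eta$ with $\sigma$-finite intensity $\nu$ \cite[Chapters 4 and 18]{LP}. The Mecke formula says that $\E\sum_{c\in\eta}g(c,\eta)=\int\E g(c,\eta+c)\nu(dc)$ for $g\ge0$. The Fock space identity says that, for bounded measurable $F$,
\begin{equation}\label{eq:fock}
\Var F(\eta)=\sum_{n\ge1}\frac{\|U_n\|^2_{L^2(\nu^n)}}{n!},\qquad U_n(c_1,\dots,c_n)=\E\nabla_{c_1}\cdots\nabla_{c_n}F(\eta).
\end{equation}
Applying the Mecke formula once per generation gives the \emph{spine formula}
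\begin{equation}\label{eq:spine}
\E\sum_{v}g\big((x_j)_{j\le n},(\cA_j)_{j<n},C_{x_0}[v]\big)
=\int\E g\big((x_j)_{j\le n},(\Pi_{x_j})_{j<n},C_{x_n}\big)\prod_{j<n}k(x_j,x_{j+1})\,dx_{j+1}.
\end{equation}
Here $v$ runs over generation $n$ of $C_{x_0}$, and the random objects on the right are independent.

\subsection{Stationary Hawkes Process}
The stationary process $N$ consists of the vertices of the forest $(\mu,h)$. Its intensity is $\Lambda=\mu G$, that is, $\Lambda=(I-\bar h^T)^{-1}\mu$. Naive simulation produces the vertices $N^0$ of the trees rooted in $E_+$. Thus $N=N^0+X$, where $X$ is independent of $N^0$ and has intensity $m=(\mu1_{E_-})G$. With $R=\sum_{n\ge1}h^{*n}$ denoting the sum of matrix convolution powers,
\begin{equation}\label{eq:m}
m_j(t)=\Lambda_j\quad(t\le0),\qquad m_j(t)=\sum_i\mu_i\int_t^\infty R_{ij}(u)du\quad(t>0).
\end{equation}
A \emph{window} is a Borel set $W\subset E_+$. We want to estimate
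\[
\TV(W)=\sup_{A}\big|\PP(N|_W\in A)-\PP(N^0|_W\in A)\big|.
\]
The first two assumptions below hold throughout. The third is used only for Theorem~\ref{thm:cutoff}.

\begin{assumption}\label{a:1}
The spectral radius of $\bar h$ is less than $1$.
\end{assumption}
\begin{assumption}\label{a:2}
Every $h_{ij}$ is square integrable.
\end{assumption}
\begin{assumption}\label{a:3}
There are $M,\zeta>0$ with $\bar H_{ij}(t+s)\le Me^{-\zeta s}\bar H_{ij}(t)$ for all $i,j$ and $s,t\ge0$.
\end{assumption}

Under Assumptions \ref{a:1} and \ref{a:2}, the following numbers are finite:
\[
S=\max_i\sum_j(I-\bar h)^{-1}_{ij},\qquad B=\max_j\frac{\Lambda_j}{\mu_j},\qquad
\kappa=\max\Big\{\max_i\sum_j\frac{\int h_{ij}^2}{\mu_j},\ \max_j\sum_i\frac{\mu_i\int h_{ij}^2}{\mu_j^2}\Big\}.
\]

\begin{remark}
$S$ is the largest mean cluster size and $1/B$ is the smallest proportion of immigrants. Our constants depend on the model only through upper bounds on $S,B,\kappa$, and on $M,\zeta$ in Theorem~\ref{thm:cutoff}. These bounds need not be small. Assumption~\ref{a:3} covers compactly supported functions and finite mixtures of exponential or Erlang functions.
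\end{remark}

\section{Mixing Time of Hawkes Process}\label{sec:main}
Write $\|f\|^2=\int f^2\Lambda$. Given a forest with intensity $\nu$, call a random finite family of trees \emph{$a$-diffuse} if, for each $n\ge1$, its $n$-th factorial moment measure has a density with respect to $\nu^n$ of $L^2(\nu^n)$ norm at most $a^n$.

A Poisson family with intensity $\varphi\,d\nu$ is $\|\varphi\|_{L^2(\nu)}$-diffuse. So is a family with that intensity which has at most one member. The union of independent $a$-diffuse and $a'$-diffuse families is $(a+a')$-diffuse. Indeed, its $n$-th density is a sum of tensor products indexed by the subsets of $\{1,\dots,n\}$, and the triangle inequality applies.

\begin{proposition}\label{prop:basic}
Let $\eta$ be a forest $(b,k)$ with $k\le h$ and $\Lambda_\eta\le\Lambda$.
\begin{enumerate}
\item[(1)] We have $H1\le S$, $\Lambda H\le(1-1/B)\Lambda$ and $\PP(\hgt(C_x)\ge n)\le p_n:=S(1-1/S)^n$. Moreover, $\|Hf\|^2\le S\|f\|^2$ and $\|Gf\|^2\le SB\|f\|^2$.
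\item[(2)] For $f\in L^1(\Lambda)\cap L^2(\Lambda)$,
\[
\Var\eta(f)=\int c(f)^2\nu(dc)=\int\Lambda_\eta(G_kf)^2\le SB\|f\|^2 .
\]
\item[(3)] If $b\ge\mu$, there are $B\sqrt{S\kappa}$-diffuse families $\Xi_z$, $z\in E$, such that for $f\in L^1(\Lambda)$ and every bounded function $\Phi$ of the vertex locations,
\begin{align}
\E[\eta(f)\Phi(\eta)]&=\int\Lambda_\eta(z)f(z)\,\E\Phi(\eta+\Xi_z+C_z)\,dz,\label{eq:palm}\\
\Cov(\eta(f),\Phi(\eta))&=\int\Lambda_\eta(z)G_kf(z)\,\E\nabla_{C_z}\Phi(\eta+\Xi_z)\,dz.\label{eq:cov}
\end{align}
Here $\eta$, $\Xi_z$ and $C_z$ are independent.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
(1). Since $1\le G1\le S$, we have $H1\le HG1=G1-1\le(1-1/S)G1$. So the mean size of generation $n$ is at most $H^nG1\le p_n$. Also $\Lambda H=\Lambda-\mu\le(1-1/B)\Lambda$ and $\Lambda G\le B\mu G=B\Lambda$. The norm bounds follow by integrating $(Hf)^2\le SH(f^2)$ and $(Gf)^2\le SG(f^2)$ against $\Lambda$.

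(2). For bounded $f\ge0$, the function $V(x)=\E C_x(f)^2$ is bounded. The compound Poisson variance formula gives $V=(G_kf)^2+H_kV$, so $V=G_k((G_kf)^2)$. Integrate against $b$. The general case follows by monotone convergence and polarization.

(3). Put $\ell_z(c)=c(k(\cdot,z))$. Then $\int\ell_zd\nu=\Lambda_\eta(z)-b(z)$, and (2) gives
\[
\int\ell_z^2d\nu\le SB\|h(\cdot,z)\|^2\le SB^2\kappa\,\mu(z)^2 .
\]
Let $\Xi_z$ consist of the single tree $c$ with probability $\ell_z(c)\nu(dc)/\Lambda_\eta(z)$, and let it be empty otherwise. As $\Lambda_\eta\ge\mu$, it is $B\sqrt{S\kappa}$-diffuse.

By the Mecke formula, the left side of \eqref{eq:palm} is $\int c(f)\E\Phi(\eta+c)\nu(dc)$. The root of $c$ contributes $\int b(z)f(z)\E\Phi(\eta+C_z)dz$. For any other vertex $z$, detach its subtree. Comparing \eqref{eq:spine} for generations $n$ and $n-1$ shows that these vertices contribute $\iint f(z)\ell_z(c)\E\Phi(\eta+c+C_z)\nu(dc)dz$. The sum is the right side of \eqref{eq:palm}.

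Now let $g=G_kf$. Then $\eta(f)-\E\eta(f)=\eta(g)-\big(\eta(H_kg)+\int bg\big)$. The Mecke formula gives
\[
\E\Big[\Big(\eta(H_kg)+\int bg\Big)\Phi(\eta)\Big]=\int\Lambda_\eta(z)g(z)\,\E\Phi(\eta+\Xi_z)\,dz .
\]
Subtracting this from \eqref{eq:palm}, applied to $g$, gives \eqref{eq:cov}.
\end{proof}

The next proposition is the key step. It moves the influence of a cluster from its root, which may be arbitrarily far from $W$, to the points where the cluster enters $W$.

Fix a bounded window $W$, a forest $\eta$ with $b\ge\mu$ and $k\le h$, and a function $0\le F\le1$ of the vertex locations in $W$. With $U_n$ as in \eqref{eq:fock} and independent clusters $C_{x_1},\dots,C_{x_r}$, define for $r=1,2$
\[
\tau(x)=\E U_1(C_x),\qquad
J_r(x_1,\dots,x_r)^2=\sum_{n\ge0}\frac{\E\|U_{r+n}(C_{x_1},\dots,C_{x_r},\cdot)\|^2_{L^2(\nu^n)}}{(r+n)!}.
\]
Then $|\tau|\le J_1\wedge1$. Since $\Lambda\le Bb$ and $\Var F\le1$, identity \eqref{eq:fock} yields
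\begin{equation}\label{eq:J}
\int J_1^2\Lambda\le B,\qquad\iint J_2(x,x')^2\Lambda(x)\Lambda(x')\,dx\,dx'\le B^2 .
\end{equation}
An \emph{entry vertex} of a tree is a vertex in $W$ with no proper ancestor in $W$. Let $Q(y,dx)$ be the mean number of entry vertices of $C_y$ in $dx$. Clearly $Qf\le G(f1_W)$ for $f\ge0$.

\begin{proposition}\label{prop:key}
Let $\Xi$ be $a$-diffuse, let $\eta,\Xi,C_y,C'_{y'}$ be independent, and put $\bar a=a+4S^{3/2}\sqrt\kappa$. Then
\begin{enumerate}
\item[(1)] $|\E\nabla_{C_y}F(\eta+\Xi)|\le e^{\bar a^2}Q(J_1\wedge1)(y)$;
\item[(2)] $|\E\nabla_{C_y}F(\eta+\Xi)-Q\tau(y)|\le(e^{2\bar a^2}-1)^{1/2}\,QJ_1(y)$;
\item[(3)] $|\E\nabla_{C_y}\nabla_{C'_{y'}}F(\eta+\Xi)|\le2e^{2\bar a^2}\iint J_2(x,x')\,Q(y,dx)\,Q(y',dx')$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:key}]
\emph{Step 1: adding the tallest branches first.} In a finite tree $c$, order the children of each vertex by decreasing height of their subtrees, breaking ties by location. Let $v$ be an entry vertex with line $x_0,\dots,x_n$. Let $\cA(v)$ consist of the trees in $\cA_j$, $j<n$, whose root precedes $x_{j+1}$. For every family $\omega$,
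\begin{equation}\label{eq:tele}
\nabla_cF(\omega)=\sum_{v\text{ entry}}\nabla_{c[v]}F(\omega+\cA(v)).
\end{equation}
If the root lies in $W$, it is the only entry vertex and \eqref{eq:tele} is trivial. Otherwise $F$ does not see the root, so $\nabla_cF(\omega)=\sum_i\nabla_{c_i}F(\omega+c_1+\dots+c_{i-1})$, where the $c_i$ are the ordered subtrees of its children. Induction on the height proves \eqref{eq:tele}.

The subtree at $x_{j+1}$ contains $v$, so its height is at least $n-j-1$. By our ordering,
\[
\cA(v)\subset\cA^+(v):=\sum_{j<n}\{c'\in\cA_j:\hgt(c')\ge n-j-1\}.
\]

\emph{Step 2: $\cA^+$ is diffuse.} Fix the line $x_0,\dots,x_n$ on the right side of \eqref{eq:spine}. Then $\cA^+$ is independent of $C_{x_n}$ and is a union of independent Poisson families. The $j$-th of these has density
\[
\frac{k(x_j,w)}{b(w)}\,1\{\hgt(c')\ge n-j-1\}
\]
with respect to $\nu(dc')$, where $w$ is the root of $c'$. The squared $L^2(\nu)$ norm of this density is at most $\kappa p_{n-j-1}$. Since $\sum_{l\ge0}\sqrt{p_l}\le2S^{3/2}$, the family $\cA^+$ is $2S^{3/2}\sqrt\kappa$-diffuse, whatever the line and its length.

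\emph{Step 3: expansion.} For a fixed finite family $\cA$, expanding $\prod_{c\in\cA}(I+\nabla_c)$ gives
\begin{equation}\label{eq:expand}
\E\nabla_{c_1}\cdots\nabla_{c_r}F(\eta+\cA)=\sum_{\cB\subset\cA}U_{r+|\cB|}(c_1,\dots,c_r,\cB).
\end{equation}
If $\cA$ is $\bar a$-diffuse and independent of $C_{x_1},\dots,C_{x_r}$, then the Cauchy--Schwarz inequality, used twice, gives
\begin{align}
\E\sum_{\cB\subset\cA}|U_{r+|\cB|}(C_{x_1},\dots,C_{x_r},\cB)|
&\le\sum_{n\ge0}\frac{\bar a^n}{n!}\,\E\|U_{r+n}(C_{x_1},\dots,C_{x_r},\cdot)\|_{L^2(\nu^n)}\notag\\
&\le J_r(x_1,\dots,x_r)\Big(\sum_{n\ge0}\frac{(r+n)!}{(n!)^2}\,\bar a^{2n}\Big)^{1/2}.\label{eq:CS}
\end{align}
The last series is at most $e^{2\bar a^2}$ for $r=1$ and $2e^{3\bar a^2}$ for $r=2$. If $r=1$ and $\cB=\emptyset$ is omitted, it is at most $e^{2\bar a^2}-1$.

Apply \eqref{eq:tele} with $c=C_y$ and $\omega=\eta+\Xi$, and average over $\eta$. By \eqref{eq:expand}, the term of $v$ has absolute value at most
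\[
1\wedge\sum_{\cB\subset\Xi+\cA^+(v)}|U_{1+|\cB|}(C_y[v],\cB)| .
\]
This bound no longer involves the ordering. Sum it over the entry vertices using \eqref{eq:spine}. For a fixed line ending at $x$, Step 2 and \eqref{eq:CS} bound its expectation by $1\wedge e^{\bar a^2}J_1(x)$. This proves (1).

For (2), the terms with $\cB=\emptyset$ have total expectation $Q\tau(y)$, and the other terms are bounded in the same way. For (3), apply \eqref{eq:tele} to both clusters. The pair $(v,v')$ contributes $\nabla_{C_y[v]}\nabla_{C'_{y'}[v']}F(\eta+\Xi+\cA(v)+\cA(v'))$. For fixed lines, $\Xi+\cA^+(v)+\cA^+(v')$ is $\bar a$-diffuse, so \eqref{eq:CS} applies with $r=2$.
\end{proof}

We can now state the main result. Define
\[
D(W)=\Big(\int_W\frac{m^2}{\Lambda}\Big)^{1/2},\qquad
D_*(W)=\sup\Big\{\int mf:\ 0\le f\le1_W,\ \|f\|\le1\Big\}.
\]
Always $D_*\le D$. Taking $f=1_Wm/(\Lambda D)$ shows that $D_*=D$ whenever $D\ge\sup_Wm/\Lambda$. This includes the case $D\ge1$, and $D=\infty$ follows by exhausting $W$.

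\begin{theorem}\label{thm:main}
There are $K_1,K_2>0$, depending only on upper bounds for $S,B,\kappa$, such that the following statements hold for every window $W$.
\begin{enumerate}
\item[(1)] $K_1\min\{1,D_*(W)\}\le\TV(W)\le K_2D_*(W)$.
\item[(2)] $\TV(W)\ge1-8SB/D(W)^2$.
\item[(3)] With $q=e^{-2S^3}$, the natural coupling satisfies
\[
1-\exp\Big(-q\int_Wm\Big)\le\PP(N|_W\ne N^0|_W)\le\int_Wm .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
All the quantities are increasing limits along $W\cap\{t\le n\}$, so we may assume that $W$ is bounded.

\emph{Upper bound in (1).} For $0\le\theta\le1$, let $h^\theta$ equal $\theta h$ on $E_-\times E_+$ and $h$ elsewhere. Let $\eta^\theta$ be the forest $(\mu,h^\theta)$, and let $P^\theta$ be the law of its vertices in $W$. Then $P^0$ and $P^1$ are the naive and the stationary law. The law of the vertices in $E_-$ does not depend on $\theta$. For $y\in E_+$ put
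\[
f_y=h(\cdot,y)1_{E_-},\qquad\xi(y)=\eta^\theta(f_y),\qquad\bar\xi(y)=\E\xi(y)=\int_{E_-}\Lambda(z)h(z,y)dz,
\]
and set $\bar\xi=0$ on $E_-$. An ancestral line passes from $E_-$ to $E_+$ at most once, so $\bar\xi G=m$ on $E_+$.

Given the vertices in $E_-$, those in $E_+$ form a forest with root intensity $\mu+\theta\xi$ and kernel $h$. The number of extra trees that meet $W$ is Poisson with mean $\theta\int\xi(y)\PP(C_y\text{ meets }W)dy$. The integral has expectation at most $\int_Wm<\infty$. Differentiating the Poisson weights and using dominated convergence, we find that $\theta\mapsto P^\theta$ is continuously differentiable in total variation, with
\begin{align}
\frac{d}{d\theta}\E F(\eta^\theta)&=\int_{E_+}\E[\xi(y)\nabla_{C_y}F(\eta^\theta)]\,dy\notag\\
&=\int_{E_+}\int_{E_-}\Lambda(z)h(z,y)\,\E\nabla_{C_y}F(\eta^\theta+\Xi_z+\Pi_z)\,dz\,dy.\label{eq:der}
\end{align}
The second line is \eqref{eq:palm} for $f_y$, with $C_z$ replaced by $\Pi_z$ because $z\notin W$. The family $\Pi_z$ is $\sqrt\kappa$-diffuse. Hence Proposition~\ref{prop:key} applies with
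\begin{equation}\label{eq:abar}
\bar a=(1+B\sqrt S+4S^{3/2})\sqrt\kappa ,
\end{equation}
and gives
\[
\Big|\frac{d}{d\theta}\E F(\eta^\theta)\Big|\le e^{\bar a^2}\int\bar\xi\,Q(J_1\wedge1)\le e^{\bar a^2}\int_Wm\,(J_1\wedge1).
\]
By \eqref{eq:J}, the function $1_W(J_1\wedge1)/\sqrt B$ is allowed in the definition of $D_*$. Integrating over $\theta$ proves the bound with $K_2=\sqrt B\,e^{\bar a^2}$.

\emph{Statement (3).} Call a vertex the \emph{tip} of its tree if it is the only vertex of maximal generation. A tree has at most one tip. In \eqref{eq:spine}, $x_n$ is the tip exactly when it has no child and $\cA^+$ is empty. This has probability at least $\exp(-S-S\sum_lp_l)\ge q$. So the tips of the trees rooted in $E_-$ form a Poisson process contained in $X$, with intensity at least $qm$. This gives the lower bound. The upper bound is Markov's inequality.

\emph{Lower bound in (1).} Let $0\le f\le1_W$ and $\|f\|\le1$. Put $Z=N^0(f)-\E N^0(f)$ and $l=\sqrt{2SB}$. By Proposition~\ref{prop:basic}, $\PP(|Z|\le l)\ge1/2$. Let $\psi$ be the projection of $\mathbb R$ onto $[-l,l+1]$. Since $X(f)\ge0$ is independent of $Z$,
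\[
(2l+1)\TV(W)\ge\E\psi(Z+X(f))-\E\psi(Z)\ge\tfrac12\E[X(f)\wedge1]\ge\tfrac12\big(1-\E e^{-X(f)}\big).
\]
The Poisson process of tips and the inequality $1-e^{-f}\ge f/2$ give $\E e^{-X(f)}\le\exp(-\frac q2\int mf)$. Now take the supremum over $f$.

\emph{Statement (2).} For the same $f$, the variables $N(f)$ and $N^0(f)$ have variance at most $SB$, and their means differ by $\int mf$. Chebyshev's inequality at the midpoint gives $\TV\ge1-8SB/D_*^2$. If $D\ge1$ then $D_*=D$, and otherwise (2) is trivial.
\end{proof}

\begin{remark}
The dependence on $\kappa$ cannot be removed. Take $d=2$, $\mu=(1,n)$, $h_{12}=n^31_{[3,3+n^{-3}]}$, all other $h_{ij}=0$, and $W=(1,2]\times\{2\}$. Then $S,B\le2$ and $D(W)^2=1/(n+1)$. Two events within distance $n^{-3}$ occur in $W$ with probability at most $1/n$ under $N^0$, but with probability bounded away from zero under $N$.
\end{remark}

We next determine the burn-in period. Let $W_{t,T}=(t,t+T]\times\{1,\dots,d\}$ and
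\[
t_*=\inf\Big\{t\ge0:\ \sum_{j=1}^d\int_t^\infty\frac{m_j(u)^2}{\Lambda_j}du\le1\Big\}.
\]

\begin{theorem}\label{thm:cutoff}
Under Assumption~\ref{a:3}, there are $K,\gamma_0>0$, depending only on $M,\zeta$ and upper bounds for $S,B,\kappa$, such that for all $1\le T\le\infty$,
\[
\TV(W_{t_*+s,T})\le Ke^{-\gamma_0s}\quad(s\ge0),\qquad
\TV(W_{t_*-s,T})\ge1-Ke^{-2\gamma_0s}\quad(0<s\le t_*).
\]
In particular, every sequence of Hawkes processes with common constants and $t_*\to\infty$ has cutoff at $t_*$ with a bounded window.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:cutoff}]
The value of $K$ may change from line to line. It suffices to prove
\begin{equation}\label{eq:decay}
D(W_{t+s,\infty})\le Ke^{-\gamma_0s}D(W_{t,1}),\qquad s,t\ge0.
\end{equation}
Indeed, $D(W_{t,\infty})$ is then finite and continuous in $t$, and it decreases to zero. It is at most $1$ at $t_*$, with equality if $t_*>0$. The two claims follow from Theorem~\ref{thm:main} by taking $t=t_*$ and $t=t_*-s$ in \eqref{eq:decay}.

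Fix $t$ and write $|g|_*^2=\int g^2/\Lambda$. Let $g_j(u)=\sum_i\int_{-\infty}^tm_i(v)h_{ij}(u-v)dv$ for $u>t$, and $g=0$ otherwise. After time $t$ we have $m=gG\ge g$. By \eqref{eq:m}, $m_i$ is constant on $(-\infty,0]$ and nonincreasing. So there is a finite measure $\pi_i$ on $[0,t]$ with $m_i(v)=\pi_i([v,t])$ for almost every $v\le t$. Therefore
\[
g_j(u)=\sum_i\int\bar H_{ij}(u-r)\,\pi_i(dr),\qquad\text{and so}\qquad g_j(u+s)\le Me^{-\zeta s}g_j(u)\quad(u>t).
\]
Let $w(u)=e^{\gamma_0(u-t)}$ with $\gamma_0\le\zeta/2$. Summing over unit intervals gives
\[
|wg|_*\le K|g1_{W_{t,1}}|_*\le KD(W_{t,1}).
\]

We have $w\cdot(gG)=\sum_n(wg)\tilde H^n$, where $\tilde H$ has excitation functions $e^{\gamma_0u}h_{ij}(u)$. By Assumption~\ref{a:3}, their integrals are at most $(1+\delta)\bar h_{ij}$, with $\delta=\gamma_0M/(\zeta-\gamma_0)$. Thus $\tilde H^n1\le(1+\delta)^nS$ and $\Lambda\tilde H^n\le(1+\delta)^n(1-1/B)^n\Lambda$. As in Proposition~\ref{prop:basic}(1), the norm of $\tilde H^n$ on $L^2(\Lambda)$ is at most $\sqrt S(1+\delta)^n(1-1/B)^{n/2}$. By duality, the same bound holds for $g\mapsto g\tilde H^n$ in the norm $|\cdot|_*$. For small $\gamma_0$ these bounds are summable. Hence $|wm1_{W_{t,\infty}}|_*\le KD(W_{t,1})$, which implies \eqref{eq:decay}.
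\end{proof}

\begin{remark}
Suppose the simulation starts from a fixed history whose excitation on $E_+$ is $\xi_0\le L\bar\xi$. Interpolate through the forests $(\mu+\theta\xi_0,h^0)$ and apply Proposition~\ref{prop:key}(1) with $\Xi=\emptyset$. This shows that the law on $W$ is within $LK_2D_*(W)$ of the naive law. So the cutoff at $t_*$ also holds for the worst such history.
\end{remark}

When $\kappa$ is small, the distance can be found exactly. Let
\[
\sigma(W)=\sup_f\frac{\int mf}{\|Gf\|},
\]
where $f\ne0$ ranges over the functions in $L^2(\Lambda)$ that vanish outside a bounded subset of $W$. Since $\|Gf\|^2=\Var N(f)$, this is the best signal-to-noise ratio of a linear statistic.

\begin{theorem}\label{thm:profile}
Consider a sequence of Hawkes processes and windows such that $S$ and $B$ are bounded, $\kappa\to0$ and $\sup_Wm/\Lambda\to0$. Then
\[
\TV(W)-\erf\big(\sigma(W)/\sqrt8\big)\longrightarrow0 .
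\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
By exhaustion, we may take each window to be bounded. Passing to a subsequence, we may assume $\sigma\to\sigma_\infty\in[0,\infty]$. Since $f=(I-H)Gf$, Proposition~\ref{prop:basic} gives $\|f\|/(1+\sqrt S)\le\|Gf\|\le\sqrt{SB}\|f\|$. So $\sigma$ and $D$ are comparable, and the case $\sigma_\infty=\infty$ follows from Theorem~\ref{thm:main}(2).

Assume $\sigma_\infty<\infty$. On $L^2(W,\Lambda)$ define $\Sigma^\theta(f,u)=\Cov(\eta^\theta(f),\eta^\theta(u))$. By the Riesz theorem there is $f$ in this space with
\begin{equation}\label{eq:riesz}
\Sigma^1(f,u)=\int mu\quad\text{for all }u\in L^2(W,\Lambda).
\end{equation}
It satisfies $\int mf=\sigma^2$ and $\|f\|=O(1)$.

\emph{Step 1: the forms $\Sigma^\theta$ are close.} The difference $\Sigma^\theta-\Sigma^0$ is the covariance form of the trees rooted in $E_-$. By Proposition~\ref{prop:basic}(2),
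\[
0\le(\Sigma^\theta-\Sigma^0)(u,u)\le\int m(G|u|)^2\le S\int(mG)u^2 .
\]
For every $l\ge1$,
\[
mG=\sum_{n\ge0}(n+1)(\mu1_{E_-})H^n\le l\,m+\Lambda\sum_{n\ge l}(n+1)(1-1/B)^n .
\]
Hence $\sup_W(mG)/\Lambda\to0$. So $\Sigma^\theta-\Sigma^1\to0$ in norm, uniformly in $\theta$.

\emph{Step 2: the derivative is almost linear.} Fix $\theta$ and $0\le F\le1$, and let $\tau,J_1,Q$ refer to $\eta^\theta$. Put $u=(I-H_{h^\theta})Q\tau$. Splitting a cluster at its root shows that $Q\tau=H_{h^\theta}Q\tau$ outside $W$, so $u$ vanishes there. Also $G_{h^\theta}u=Q\tau$, and $\|u\|=O(1)$ by \eqref{eq:J}. By \eqref{eq:abar}, $\bar a=O(\sqrt\kappa)$. Applying Proposition~\ref{prop:key}(2) in \eqref{eq:der} and in \eqref{eq:cov}, we obtain
\begin{align*}
\frac d{d\theta}\E F(\eta^\theta)&=\int\bar\xi\,Gu+O(\sqrt\kappa)\int_WmJ_1=\int mu+o(1),\\
\Cov(\eta^\theta(f),F(\eta^\theta))&=\int\Lambda_{\eta^\theta}\,G_{h^\theta}f\;G_{h^\theta}u+O(\sqrt\kappa)\,\|G|f|\|\,\|GJ_1\|=\Sigma^\theta(f,u)+o(1).
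\end{align*}
By Step 1 and \eqref{eq:riesz}, these two expressions differ by $o(1)$, uniformly in $F$ and $\theta$.

Let $Z$ be the sum of $f$ over the observed points, minus its mean under $P^0$. Under $P^\theta$ it has mean $\theta\int mf=\theta\sigma^2$ and bounded variance. We have shown that, in total variation norm,
\begin{equation}\label{eq:score}
\sup_{0\le\theta\le1}\Big\|\frac{dP^\theta}{d\theta}-(Z-\theta\sigma^2)P^\theta\Big\|_{\TV}\to0 .
\end{equation}

\emph{Step 3: integration.} Fix $L$. Multiply the measure in \eqref{eq:score} by $e^{-\theta Z+\theta^2\sigma^2/2}1_{\{|Z|\le L\}}$ and integrate in $\theta$. The exponential is bounded above and below on $\{|Z|\le L\}$, so for each $\theta$,
\[
\big\|1_{\{|Z|\le L\}}\big(P^\theta-e^{\theta Z-\theta^2\sigma^2/2}P^0\big)\big\|_{\TV}\to0 .
\]
Along a further subsequence, $Z$ converges in law under $P^0$ to some $Z_\infty$. Since $Z$ is tight under each $P^\theta$, letting $L\to\infty$ through continuity points gives $\E e^{\theta Z_\infty}=e^{\theta^2\sigma_\infty^2/2}$ for $0\le\theta\le1$. Thus $Z_\infty$ is centered normal with variance $\sigma_\infty^2$. The case $\theta=1$ now gives
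\[
\TV(W)\to\E\big(1-e^{Z_\infty-\sigma_\infty^2/2}\big)^+=\erf(\sigma_\infty/\sqrt8).
\]
Every subsequence has a further subsequence of this kind, which proves the theorem.
\end{proof}

Since the error is governed by the bias of the mean, it is natural to remove that bias. Algorithm~\ref{alg} replaces the excitation from the omitted past by its expectation $\bar\xi$. For exponential excitation this is the familiar start at the mean intensity, and similar backgrounds appear in \cite{ER}. What is new is the error bound.

\begin{algorithm}[H]
\caption{Simulation with corrected mean}\label{alg}
\begin{algorithmic}
\REQUIRE parameters $(\mu,h)$ and a horizon $T$.
\STATE 1. Compute $\Lambda=(I-\bar h^T)^{-1}\mu$.
\STATE 2. In each direction $j$, generate Poisson immigrants on $(0,T]$ at rate $\mu_j+\sum_i\Lambda_i\bar H_{ij}(t)$.
\STATE 3. Grow their clusters up to time $T$ and return all events.
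\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:warm}
The output of Algorithm~\ref{alg} has mean intensity exactly $\Lambda$. Let $\TV'(W)$ be its total variation distance from $N$ on a window $W$ within the horizon $T\le\infty$. Let $\Gamma(x,x')=\int_{E_-}\Lambda(z)R(z,x)R(z,x')dz$, where $R$ is viewed as a kernel on $E$. Then, with $\bar a$ as in \eqref{eq:abar},
\[
\TV'(W)\le2Be^{2\bar a^2}\Big(\iint_{W^2}\frac{\Gamma(x,x')^2}{\Lambda(x)\Lambda(x')}dx\,dx'\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:warm}]
Assume again that $W$ is bounded. Let $\tilde\eta^\theta$ be the forest $(\mu+(1-\theta)\bar\xi,h^\theta)$. On $E_+$ it gives the output of the algorithm for $\theta=0$ and the stationary process for $\theta=1$. Given the vertices in $E_-$, the root intensity on $E_+$ is $\mu+\theta\xi+(1-\theta)\bar\xi$. Its expectation does not depend on $\theta$, so every $\tilde\eta^\theta$ has mean intensity $\Lambda$.

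Differentiating as in \eqref{eq:der}, and then applying \eqref{eq:cov} to $f_y$, gives
\begin{align*}
\frac d{d\theta}\E F(\tilde\eta^\theta)&=\int_{E_+}\E\big[(\xi(y)-\bar\xi(y))\nabla_{C_y}F(\tilde\eta^\theta)\big]dy\\
&=\int_{E_+}\int_{E_-}\Lambda(z)\,Gf_y(z)\,\E\nabla_{C_z}\nabla_{C_y}F(\tilde\eta^\theta+\Xi_z)\,dz\,dy .
\end{align*}
Here $G_{h^\theta}f_y=Gf_y$ because $f_y$ vanishes on $E_+$. For $z\in E_-$ we have $Q(z,dx)\le R(z,x)1_W(x)dx$. Splitting each ancestral line where it crosses time $0$ also gives
\[
\int_{E_+}Gf_y(z)\,Q(y,dx')\,dy\le R(z,x')1_W(x')dx' .
\]
By Proposition~\ref{prop:key}(3), the derivative is at most $2e^{2\bar a^2}\iint_{W^2}\Gamma J_2$ in absolute value. The Cauchy--Schwarz inequality and \eqref{eq:J} complete the proof.
\end{proof}

\section{Numerical Examples}\label{sec:ex}
The values in this section come from the formulas above, not from simulation. We consider regular networks: $\mu_j=\mu\ge1$ and $h_{ij}=A_{ij}\phi$, where $A$ is any doubly stochastic matrix and $\phi$ is fixed with $\rho=\int\phi<1$. Then
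\[
S=B=\frac1{1-\rho},\qquad\kappa\le\frac{\max A_{ij}}{\mu}\int\phi^2,\qquad m_j(t)=\mu\sum_{n\ge1}\int_t^\infty\phi^{*n}(u)du .
\]
So all constants are uniform in $d$, $\mu$ and $A$.

\paragraph{An exponential case}
Let $\phi(t)=\alpha e^{-\beta t}$ and $\gamma=\beta-\alpha>0$. Then $\Lambda=\mu\beta/\gamma$ and $m_j(t)=\mu\alpha e^{-\gamma t}/\gamma$, so
\[
D(W_{t,\infty})^2=\frac{d\mu\alpha^2}{2\beta\gamma^2}e^{-2\gamma t},\qquad\int_{W_{t,\infty}}m=\frac{d\mu\alpha}{\gamma^2}e^{-\gamma t}.
\]
By Theorem~\ref{thm:cutoff}, naive simulation mixes at time $\log(d\mu)/(2\gamma)+O(1)$. By Theorem~\ref{thm:main}(3), the natural coupling needs twice as long.

The stationary covariance operator maps a function $f$ that does not depend on the direction to $\Lambda\big(f+\frac{\beta^2-\gamma^2}{2\gamma}e^{-\gamma|\cdot|}*f\big)$. Substitution shows that \eqref{eq:riesz} on $W_{t,\infty}$ is solved by
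\[
f(u)=\frac{2\alpha\gamma e^{-\gamma t}}{\beta(\beta+\gamma)}e^{-\beta(u-t)},\qquad\text{so that}\qquad
\sigma^2=\frac{2d\mu\alpha^2e^{-2\gamma t}}{\beta(\beta+\gamma)^2}.
\]
If $\max A_{ij}/\mu\to0$, Theorem~\ref{thm:profile} gives, at $t=\log(d\mu)/(2\gamma)+s$,
\[
\TV(W_{t,\infty})\longrightarrow\erf\Big(\frac{\alpha e^{-\gamma s}}{2\sqrt\beta\,(\beta+\gamma)}\Big).
\]
For $\alpha=\mu=1$, $\beta=2$ and $d=10^6$, this limit formula reaches $0.01$ at $t\approx9.5$. The coupling bound reaches $0.01$ at $t\approx18.4$.

For Algorithm~\ref{alg}, note that $R(u)=\alpha Ae^{(\alpha A-\beta I)u}$ has operator norm at most $\alpha e^{-\gamma u}$. The matrix $\Gamma(s,s')/\Lambda=\int_0^\infty R(s+u)^TR(s'+u)du$ therefore has norm at most $\alpha^2e^{-\gamma(s+s')}/(2\gamma)$, and its rank is at most that of $A$. Theorem~\ref{thm:warm} gives
\[
\TV'(W_{t,\infty})\le K\sqrt{\operatorname{rank}A}\;e^{-2\gamma t}.
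\]
The resulting burn-in is sharp for $A=I$ and $\mu=1$. In that case the $d$ counts on $(t,t+1]$ are i.i.d.\ under either law, with the same mean and bounded fourth moments. By Proposition~\ref{prop:basic}(2), the two variances differ by a positive multiple of $e^{-2\gamma t}$. Chebyshev's inequality for the sum of the squared counts gives $\TV'(W_{t,1})\ge1-Ke^{4\gamma t}/d$.

\begin{center}
\begin{tabular}{|l|c|}
\hline
Method & Time needed for a fixed accuracy, up to $O(1)$\\\hline
Natural coupling & $\log(d\mu)/\gamma$\\
Naive simulation & $\log(d\mu)/(2\gamma)$\\
Algorithm~\ref{alg} & at most $\log(\operatorname{rank}A)/(4\gamma)$\\\hline
\end{tabular}
\end{center}

This also settles the cost comparison of \cite{CW} for large regular networks. Naive simulation of a unit window must generate order $d\mu\log(d\mu)$ events to reach any fixed accuracy. With a fixed common tilting parameter, the complexity formula in \cite[Theorem 1]{CW} is a sum of $d$ equal terms proportional to $\mu$. So perfect sampling is asymptotically the cheaper method, although it was the more expensive one in their five-dimensional experiment.

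\paragraph{A power-law case}
Let $\phi(t)=\rho p(1+t)^{-1-p}$ with $p>0$. A sum of $n$ delays can exceed $t$ only if one of them exceeds $t/n$. Hence
\[
\rho(1+t)^{-p}\le m_j(t)/\mu\le(1+t)^{-p}\sum_{n\ge1}\rho^nn^{1+p}.
\]
The constant function $f=(d\Lambda)^{-1/2}$ on $W_{t,1}$ shows that $D_*$ and $D$ have the same order. Theorem~\ref{thm:main} then gives
\[
\TV(W_{t,1})\asymp\min\big\{1,\sqrt{d\mu}\,(1+t)^{-p}\big\}.
\]
There is no cutoff, so Theorem~\ref{thm:cutoff} does need a tail assumption. A small error $\varepsilon$ requires a burn-in of order $(\sqrt{d\mu}/\varepsilon)^{1/p}$, whereas coupling requires order $(d\mu/\varepsilon)^{1/p}$.

\section{CONCLUSION}
We have shown that the transient error of a linear Hawkes process is determined, up to dimension-free constants, by the bias of its mean intensity. This locates the burn-in period and proves cutoff on arbitrary networks with short memory. Some questions remain open. The constants in Theorem~\ref{thm:main} are far from sharp and deteriorate near criticality. We know the exact profile only when $\kappa\to0$, and Theorem~\ref{thm:warm} is in general only an upper bound. It would also be interesting to find an analogue of Proposition~\ref{prop:key} for nonlinear Hawkes processes, which have no cluster representation.

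\end{document}
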